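# Delay-Optimal Uncoordinated Frequency Hopping against Oblivious Jammers in a Wide Band

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uncoordinated frequency hopping (UFH) delivers packets through jamming without a pre-shared secret or feedback. We ask how small any such scheme can make the probability that nothing arrives by a deadline $T$. The sender, the receiver and an oblivious jammer use $k_s$, $k_r$ and $k_j$ channels per timeslot, and the receiver can tell jamming from silence. We prove that the optimum is $2^{-(1\pm o(1))k_sk_rT/k_j}$ when $k_j/(k_sk_r)$ is large, the band is much wider than $k_j$, and $T$ is much larger than $k_j/(k_sk_r)$. One scheme attains this even if $k_j$ is known only up to an arbitrary fixed factor. Its receiver runs a group test on the sender's hopping pattern, using pools taken from a high-dimensional expander. For single-radio nodes we also show that receivers which learn only from successful receptions fall short, by a factor that grows without bound with the uncertainty about $k_j$, and that plain UFH minimizes the miss probability against an adaptive jammer. The optimal scheme is asymptotic, and its constants are far too large for deployment.

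## I. INTRODUCTION

An alarm that arrives late has failed. For time-critical traffic, the relevant measure of a jamming defense is therefore the probability of missing a deadline. Frequency hopping makes this probability small when the two nodes share a secret hopping sequence. Without one, the receiver must first find the sender, against a jammer who knows as much about the sender as he does.

Strasser et al. [2] proposed UFH for this setting: both nodes hop at random until they coincide. Wang, Xu, Ren and Li [1] asked for a theory of optimal UFH. They gave the receiver a multi-armed bandit algorithm, bounded its regret, and studied the time needed for delivery with high probability. Their benchmarks keep the sender's strategy fixed, so they leave open what the best sender and receiver can do together. Moreover, their algorithm gives gain zero both to a silent channel and to a jammed one. It learns nothing until the first packet arrives.

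We determine the optimal exponent of the miss probability against oblivious jammers in a wide band. The difference between silence and jamming is exactly what the receiver needs to learn from. Our contributions are as follows.

- For all parameters with $k_j\ge k_s$, every scheme misses the deadline with probability at least $2^{-k_rT/\lfloor k_j/k_s\rfloor}$ against some oblivious jammer (Theorem 6).
- One scheme attains this exponent within a factor $1-\epsilon$, simultaneously for all $k_j$ in a range $[\bar k_j/\Lambda,\bar k_j]$ with $\Lambda$ any constant (Theorem 2). It requires a wide band, a long deadline and large $\bar k_j/(k_sk_r)$. In the same regime, with $k_j$ known and hop lists allowed in packet headers, the optimal time to deliver $l$ fragments with small failure probability $\delta$ is (Theorem 7)
$$(1\pm\epsilon)\Big(\frac{l}{\min\{k_s,k_r\}}+\frac{k_j}{k_sk_r}\log_2\frac1\delta\Big).$$
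- For $k_s=k_r=1$, a receiver that uses only the gains of [1] loses a factor $e\ln2\approx1.88$ in the exponent when $k_j$ is known. It loses a factor of order at least $\log\Lambda$ somewhere in the range above (Theorem 8). Against an adaptive jammer, no scheme has a smaller miss probability than plain UFH on $2k_j$ channels (Theorem 9).

Section II sets up the problem and Section III reviews earlier work. Section IV describes the scheme, and Section V analyzes it and proves its optimality. Section VI treats the two comparison models, and Section VII concludes.

## II. MODELS AND PROBLEM FORMULATION

### A. System Model

We follow [1]. There are $n$ orthogonal channels and a common clock. In each timeslot the sender transmits on at most $k_s$ channels and the receiver listens on at most $k_r$. The sender observes nothing. On each channel he listens to, the receiver observes one of three outcomes:

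- *jammed*, whether or not the sender transmitted there;
- *silent*, if the channel is neither jammed nor used;
- the sender's packet, otherwise.

As in [1], inserted packets are rejected by verification and count as jamming. A *scheme* is a pair of public randomized algorithms, one for each node, with independent private coins. Both may use unlimited memory.

### B. Attack Model

The jammer knows the scheme. A jammer of *strength* $k_j<n$ blocks a set $J_t$ of at most $k_j$ channels in timeslot $t$.

**Oblivious jammer:** The sequence $J_1,J_2,\dots$ is independent of the coins of both nodes. It may be correlated over time in any way. The static and random jammers of [1] are special cases.

**Adaptive jammer:** The set $J_t$ may also depend on the channels that the sender used before timeslot $t$. This jammer appears only in Theorem 9.

### C. Optimal Delay: the Problem Formulation

For a given scheme, the *miss probability* $P_{k_j}(T)$ is the largest probability, over oblivious jammers of strength $k_j$, that no packet is received in the first $T$ timeslots. We want to minimize it over all schemes.

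Fix the jamming sequence and the receiver's coins, and run the receiver with no sender present. We call this the *empty run*. The real run agrees with it until the first packet arrives. Hence the deadline is missed exactly when the sender avoids every (timeslot, channel) pair found silent in the empty run.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $\bar k_j$, $\Lambda$ | the strength $k_j$ lies in $[\bar k_j/\Lambda,\bar k_j]$ |
| $K$, $\bar K$ | $k_j/k_s$ and $\bar k_j/k_s$ |
| $m$ | number of logical channels |
| $D$ | number of sender identities per logical channel |
| $r$, $q=2^r$ | tests per binary search, and its number of outcomes |

## III. RELATED WORK

**Anti-jamming communication without shared secrets.** UFH was introduced in [2]. Its efficiency under random hopping was studied in [3], and [1] added a learning receiver. Meier et al. [4] studied the expected discovery time against a jammer of unknown strength, using hopping distributions that do not change over time. Wiese and Papadimitratos [5] studied the capacity of jammed hopping channels with additive noise. We know of no earlier determination of the deadline exponent over all schemes with memory.

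We reuse two known devices. Disclosing future hops inside packets appears in [6], [7]. Letting one party wait while the other sweeps is standard in rendezvous search [8].

**Group testing and high-dimensional expanders.** Our lower bound adapts the counting argument of Carter et al. for approximate membership testers [9]. Our receiver uses binary splitting, as in Hwang's group testing algorithm [10]. The closest idea in jam resistance is the concurrent coding of Baird et al. [11], whose decoder prunes a prefix tree wherever it finds silence. That decoder sees every position of the signal, and it accepts a signal that is covered by interference. Ours sees $k_r$ channels per timeslot and must hear an unjammed packet.

Our tests are answered by an adversary who need not be consistent with any set of defective items. We control her with the complexes of Kaufman and Oppenheim [12], [13]. Using such complexes as sparse substitutes for product spaces is an idea of Dinur and Kaufman [14], and the correlation bound we need is due to Dikstein and Dinur [15].

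## IV. THE PROPOSED APPROACH

### A. Solution Overview

The sender picks a random *identity*, which determines her hopping sequence. In each timeslot, every channel corresponds to a pool of identities. Silence on a channel rules out its whole pool. The miss probability is the expected fraction of identities that the empty run does not rule out.

The receiver privately divides the identities into groups, and the jammer can keep about $K$ of them alive. He halves each surviving group by testing one half. Silence rules out that half. If he finds jamming, he continues in the tested half and sets the other half aside. After $r$ halvings he rules out everything set aside with one more test. This gains $r$ bits for about $rK$ tests.

The difficulty is that the jammer could block this last test too. We choose the groups so that, from her point of view, disjoint parts of a group are almost independent. She blocks only a small fraction of the band, so she can rarely block two disjoint parts of the same group. Fully random groups would have this property, but the sender's schedule would almost never place such a group on one channel. A bounded-degree high-dimensional expander provides both the independence and the testing opportunities.

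Fix $0<\epsilon\le1/50$ and an integer $\Lambda\ge1$. Define
$$r=\lceil2/\epsilon^2\rceil,\qquad q=2^r,\qquad C=\lceil8rq/\epsilon^3\rceil^2,$$
$$D=2^{rC\Lambda},\qquad\gamma=\frac1{2C^2\Lambda D},\qquad\eta=\frac{\epsilon}{4q(r+1)}.$$
One more constant $H$ is chosen in Lemma 3. Until the end of Section V-A, asymptotic notation refers to $\bar K/k_r\to\infty$ with $\epsilon$ and $\Lambda$ fixed.

### B. The Sender's Hopping Pattern

Consider a hypergraph with vertex parts $V_1,\dots,V_D$, in which each *face* $F$ has one vertex $F_i$ in each part. Faces may be repeated, and copies count as different faces. For $S\subseteq[D]$ write $F_S=(F_i)_{i\in S}$.

*Lemma 1:* For all $D\ge3$ and $\gamma>0$ there is $\Delta_0$ with the following property. For every sufficiently large $x$, there is such a hypergraph with $m\in[x,2x]$ faces in which all vertices have the same degree $\Delta\le\Delta_0$. For a uniform face $F$, disjoint sets $S,S'$ and real functions $\phi,\psi$,
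$$|\operatorname{Cov}(\phi(F_S),\psi(F_{S'}))|\le\gamma\sqrt{\operatorname{Var}\phi(F_S)\,\operatorname{Var}\psi(F_{S'})}.\tag{1}$$

*Proof:* We use the following result of [12]; see also [13]. For a prime $p>D^2$ and all large $s$, there is a $D$-partite complex whose top faces correspond to the elements of $\mathrm{SL}_D(\mathbb F_p[t]/(t^s))$. All vertices lie in the same number of top faces, which is bounded independently of $s$. The random walk on the vertices of each link of dimension at least one, including the whole complex, has second eigenvalue at most $\lambda=1/(\sqrt p-D+2)$.

Apply this eigenvalue bound to functions supported on two parts of a link. It shows that any two coordinates of $F$ have correlation at most $D\lambda$, conditionally on any values of other coordinates. The law of total covariance and induction on $|S|+|S'|$ then give (1) with constant $|S||S'|D\lambda$, as in [15]. Fix $p$ so that $D^3\lambda\le\gamma$.

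Consecutive complexes differ in size by the factor $p^{D^2-1}$. Take the largest one with $m'\le x$ faces and repeat each face $\lceil x/m'\rceil\le p^{D^2-1}$ times. ∎

Apply the lemma with $x=C\bar K$, so that $CK\le m\le2C\Lambda K$. Give each face its own set of $k_s$ physical channels, called *logical channel* $F$. This uses at most $2C\bar k_j$ channels. The sender uses a logical channel by transmitting on all its physical channels.

For each vertex $v$, number the faces containing $v$ by a bijection $\iota_v$ onto $\mathbb Z_\Delta$. Split each part $V_i$ into $H$ classes of nearly equal size. Give each of the $DH$ classes a *dial* with values in $\mathbb Z_\Delta$. The dials are public and run cyclically through all $\Delta^{DH}$ settings, one per timeslot. Let $s_t(v)$ be the value of the dial of $v$ in timeslot $t$.

Time is divided into *rounds* of $T_0=\lceil rC\bar K/k_r\rceil$ timeslots. At the start of each round, the sender draws a uniform identity $(v,c)$, where $v$ is a vertex and $c\in\mathbb Z_\Delta$. There are $Dm$ identities. In timeslot $t$ she uses the logical channel $F\ni v$ with
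$$\iota_v(F)=c+s_t(v).$$

Let $\Omega$ be the set of *pools* $\omega=(F,c_1,\dots,c_D)$ with $c_i\in\mathbb Z_\Delta$, under the uniform distribution. For nonempty $S\subseteq[D]$, the *group* $\omega_S$ is the set of identities $\{(F_i,c_i):i\in S\}$. We record two facts.

First, the identities that use logical channel $F$ in timeslot $t$ are those of the pool with $c_i=\iota_{F_i}(F)-s_t(F_i)$. The vertices of a face have different dials, so all pools occur equally often in a cycle of the dials.

Second, (1) also holds for functions of $\omega_S$ and $\omega_{S'}$. Indeed, averaging over the independent $c_i$ preserves the covariance and does not increase the variances.

### C. A Group-Testing Algorithm for the Receiver

A *step* is one of the receiver's $k_r$ listening opportunities in a timeslot. Divide the round into equal *blocks*, ignoring any remainder. Each block consists of whole cycles of the dials and has between $\epsilon\bar K/(2\Lambda)$ and $\epsilon\bar K/\Lambda$ steps. A block thus has at most $\epsilon K$ steps. A *window* is a run of consecutive blocks. A round contains only $O(1)$ possible windows.

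A step *offers* a group if all identities in the group use the same logical channel in that timeslot.

The procedure $\mathrm{Test}(W,\theta)$ schedules a list of distinct groups in a window $W$, one group after another. If less than a fraction $\theta$ of the steps offering the current group are still free, the group is *skipped*. Otherwise the receiver reserves a uniformly random free step that offers it. At that step he listens on a uniformly random physical channel of the group's logical channel. The test is *positive* if he finds jamming and *negative* if he finds silence.

Identify $[D]$ with the leaves of a complete binary tree of depth $rC\Lambda$. Identify each tree node with the set of leaves below it.

---

**Algorithm 1** The receiver in one round

Windows are taken consecutively, each as short as its stated size allows. The receiver stops if a packet arrives, no pair is active, or the required windows do not fit in the round.

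**Initialization:** Draw independent uniform $b_v\in\mathbb Z_\Delta$ for all vertices $v$. Let $\omega^F$ be the pool on $F$ with $c_i=\iota_{F_i}(F)-b_{F_i}$. These $m$ pools partition the identities. A *pair* $(F,S)$ stands for the group $\omega^F_S$. Apply Prune to the $m$ candidates $(F,[D])$.

**Prune:** Given $N$ candidate pairs, test them with $\theta=1-2\epsilon$ in a window of at least $N/\epsilon$ steps. The positive and skipped candidates become the *active* pairs.

**For** level $1,2,\dots,C\Lambda$:

1. Let $N$ be the number of active pairs. Reserve windows $W_1,\dots,W_r,W'$, each of at least $(1+2\epsilon)N$ steps. All of them use $\theta=\epsilon$.
2. For each active pair $(F,X)$, start with $Y=X$. In each of $W_1,\dots,W_r$, test $(F,S)$, where $S$ is the left child of $Y$. Replace $Y$ by its left child if the test is positive, and by its right child if it is negative.
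3. For each active pair that had a positive test, let $S^*$ be the last set that tested positive. Test $(F,X\setminus S^*)$ in $W'$.
4. Call $(F,X)$ *irregular* if one of its tests was skipped, which ends its search, or if its test in $W'$ was positive. An irregular pair yields $q$ candidates, one for each descendant of $X$ that is $r$ generations below it. Any other pair yields the single candidate $(F,Y)$.
5. Apply Prune to the candidates.

---

*Theorem 2:* For every $\epsilon>0$ there is $C_0=C_0(\epsilon)$, and for every $\Lambda\ge1$ there is $A=A(\epsilon,\Lambda)$, such that the following holds. Suppose $\bar k_j\ge Ak_sk_r$ and $n\ge C_0\bar k_j$. Then a single scheme satisfies
$$P_{k_j}(T)\le2^{-(1-\epsilon)k_sk_rT/k_j}$$
for all $k_j\in[\bar k_j/\Lambda,\bar k_j]$ and all $T\ge C_0\bar k_j/(k_sk_r)$.

## V. PERFORMANCE ANALYSIS

### A. Delivery of the First Packet

An oblivious jammer is a mixture of fixed jamming sequences. We therefore fix one sequence, of strength $k_j$, and study the empty run of one round. All estimates are uniform over this sequence.

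*Lemma 3:* For a sufficiently large constant $H$, each call of Test skips at most $\eta K$ groups.

*Proof:* Let $U$ be the set of steps of the window $W$ that are free at the end of the call. In Prune, $|U|/|W|\ge1-\epsilon$. In the other calls, $|U|/|W|\ge2\epsilon/(1+2\epsilon)\ge3\epsilon/2$. In both cases $\theta\le|U|/|W|-\epsilon/2$.

Call a group *bad* if the fraction of its offers lying in $U$ is below $|U|/|W|-\epsilon/2$. The free set only shrinks during the call, so every skipped group is bad.

Choose a uniform step of $W$, and let $I_G$ indicate that it offers the group $G$. This variable depends on at most $D$ dials, and its mean $p_G$ is at least $\Delta^{-D}$. If $G$ is bad, then $p_G<1$ and
$$\Big(\mathbb E\Big[\mathbf 1_U\,\frac{I_G-p_G}{\sqrt{p_G(1-p_G)}}\Big]\Big)^2\ge\frac{p_G\epsilon^2}{4}.$$
For groups with disjoint sets of dials, the normalized indicators are orthonormal. By Bessel's inequality, a maximal family of bad groups with disjoint sets of dials has at most $4\Delta^D/\epsilon^2$ members. Every bad group shares a dial with one of them.

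The vertices of one dial lie in at most $2m/H$ faces when $m$ is large, and each face supports at most $(\Delta+1)^D$ groups. So the number of bad groups is at most
$$\frac{4\Delta^D}{\epsilon^2}\cdot D\cdot\frac{2m}{H}\,(\Delta+1)^D.$$
Since $m\le2C\Lambda K$ and $\Delta\le\Delta_0$, a large constant $H$ makes this at most $\eta K$. ∎

For a window $W$, define $f:\Omega\to[0,1]$ as follows. For each occurrence of the pool $\omega$ in $W$, take the fraction of its $k_s$ physical channels that are jammed, and let $f(\omega)$ be the average of these fractions. Put
$$f_S=\mathbb E[f\mid\omega_S],\qquad g_S=f_S-\mathbb Ef.$$
All pools occur equally often in $W$. Hence $f_S(\omega)$ is the average jammed fraction over the offers of $\omega_S$, and
$$\operatorname{Var}f\le\mathbb Ef\le K/m\le1/C.\tag{2}$$
We write $f'_S,g'_S$ for the same functions of a second window $W'$. For a non-root tree node $S$, let $X(S)$ be its nearest proper ancestor whose depth is a multiple of $r$.

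The next lemma limits the jammer. Inequality (5) says that she can rarely target two disjoint parts of the same private group.

*Lemma 4:* With probability $1-o(1)$ over $(b_v)$, the following hold for all windows $W,W'$ and all depths $d\ge1$:
$$\sum_Ff_{[D]}(\omega^F)\le(1+\epsilon)K,\tag{3}$$
$$\sum_F\ \sum_{S\text{ of depth }d}g_S(\omega^F)^2\le(1+\epsilon)K,\tag{4}$$
$$\sum_F\ \sum_{S\text{ of depth }d}g_S(\omega^F)^2\,g'_{X(S)\setminus S}(\omega^F)^2\le4K/C.\tag{5}$$

*Proof:* For a uniform face $F$, the pool $\omega^F$ is uniform in $\Omega$. So the sum in (3) has mean at most $K$.

Let $\sigma=\sum_S\|g_S\|^2$, summed over the nodes of depth $d$, with norms in $L^2(\Omega)$. These nodes are disjoint and there are at most $D$ of them. So (1) gives $\|\sum_Sg_S\|^2\le(1+D\gamma)\sigma$. Each $g_S$ is an orthogonal projection of $f-\mathbb Ef$, and therefore
$$\sigma=\Big\langle f-\mathbb Ef,\sum_Sg_S\Big\rangle\le\sqrt{K/m}\,\sqrt{(1+D\gamma)\sigma}.$$
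Thus the sum in (4) has mean $m\sigma\le(1+D\gamma)K\le(1+\epsilon/2)K$.

The sets $S$ and $X(S)\setminus S$ are disjoint, and both squares in (5) lie in $[0,1]$. By (1) and (2), the mean of that sum is at most
$$m\sum_S\big(\|g_S\|^2\|g'_{X(S)\setminus S}\|^2+\gamma\big)\le\frac{m\sigma}{C}+mD\gamma\le\frac{3K}{C}.$$

In each of the three sums, a face contributes $O(1)$. Faces with no common vertex contribute independently, and each face meets at most $D\Delta$ faces. Each sum therefore has variance $O(K)$. Chebyshev's inequality and a union bound over the $O(1)$ choices of $W,W',d$ finish the proof. ∎

Lemma 4 covers all possible windows, so it applies to those that the algorithm chooses adaptively.

*Lemma 5:* With probability $1-o(1)$, every call of Prune leaves at most $(1+8\epsilon)K$ active pairs, and every call after the first has at most $(1+9\epsilon)K$ candidates.

*Proof:* Condition on all choices made before a listed pair $(F,S)$ is scheduled. It tests positive with probability at most $f_S(\omega^F)/\theta$. Give each listed pair a weight $u\in[0,1]$ that is determined before the call. A call has $O(K)$ pairs, so Azuma's inequality gives, with probability $1-o(1)$,
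$$\sum_{\text{positive}}u\le\theta^{-1}\sum_{\text{listed}}u\,f_S(\omega^F)+K^{2/3}.\tag{6}$$
We use (6) once in each of the $O(1)$ calls. Assume that all these instances hold, together with Lemma 4.

By (3), (6) with $u=1$, and Lemma 3, the first call of Prune leaves at most
$$\frac{1+\epsilon}{1-2\epsilon}K+\eta K+o(K)\le(1+8\epsilon)K$$
active pairs. Now suppose a level starts with $N\le(1+8\epsilon)K\le2K$ active pairs.

*Few pairs are irregular.* For $1\le i\le r$, let $Z_i$ be the sum of $f'_{X(S)\setminus S}(\omega^F)$ over the pairs $(F,S)$ that test positive in $W_i$. These weights are determined before the call, because $W'$ was reserved at the start of the level. By (2),
$$f_S\,f'_{X(S)\setminus S}\le2/C+|g_S|\,|g'_{X(S)\setminus S}|.$$
At most $N$ pairs are listed in $W_i$, all at the same depth. So (6), the Cauchy–Schwarz inequality and (5) give
$$Z_i\le\frac1\epsilon\Big(\frac{2N}{C}+\sqrt{N\cdot\frac{4K}{C}}\Big)+o(K)\le\frac{4K}{\epsilon\sqrt C}+o(K).$$
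Every test in $W'$ arises from a positive test in some $W_i$. By (6) with $u=1$, the number of positive tests in $W'$ is at most
$$\frac1\epsilon\sum_{i=1}^rZ_i+o(K)\le\frac{4rK}{\epsilon^2\sqrt C}+o(K)\le\frac{\epsilon K}{2q}+o(K).$$
At most $(r+1)\eta K=\epsilon K/(4q)$ pairs have a skipped test. Hence at most $\epsilon K/q$ pairs are irregular, and the number of candidates is $N'\le N+\epsilon K\le(1+9\epsilon)K$.

*Pruning restores the bound.* The candidates are distinct pairs at one depth. By (2), (4) and the Cauchy–Schwarz inequality, in the pruning window
$$\sum_{\text{candidates}}f_S(\omega^F)\le\frac{N'}{C}+\sqrt{N'(1+\epsilon)K}\le\Big(1+5\epsilon+\frac2C\Big)K.$$
So the number of new active pairs is at most
$$\frac{1+5\epsilon+2/C}{1-2\epsilon}K+\eta K+o(K)\le(1+8\epsilon)K,$$
where we used $\epsilon\le1/50$. The lemma follows by induction. ∎

*Proof of Theorem 2:* We prove the bound with $18\epsilon$ in place of $\epsilon$, which suffices.

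Call an identity *cleared* if it lies in a group that tested negative in the empty run. If the sender's identity is cleared, a packet arrives at that test or earlier.

After each call of Prune, every identity is cleared or lies in an active group. To see this, consider a pair $(F,X)$ that is not irregular. If none of its tests was positive, they cleared $X\setminus Y$. Otherwise the tests after $S^*$ cleared $S^*\setminus Y$, and the test in $W'$ cleared $X\setminus S^*$. An irregular pair passes all its identities to its candidates. Finally, Prune removes only cleared groups.

Assume the event of Lemma 5. Initialization takes at most $2C\bar K/\epsilon+\epsilon K\le2\epsilon rC\bar K$ steps. One level takes at most
$$(r+1)\big[(1+2\epsilon)(1+8\epsilon)+\epsilon\big]K+\Big[\frac{1+9\epsilon}{\epsilon}+\epsilon\Big]K\le(1+13\epsilon)rK$$
steps. The round has at least $rC\bar K$ steps. Unless everything is cleared sooner, the receiver therefore completes at least
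$$L=\lfloor(1-15\epsilon)C\bar K/K\rfloor\le C\Lambda$$
levels. After these levels at most $2K$ groups are active, each with $D2^{-rL}$ identities.

The sender's identity is uniform among $Dm$ and independent of the empty run. So the round delivers no packet with probability at most
$$\frac{2K}{m}\,2^{-rL}+o(1)\le2^{-rL}.$$
The last inequality holds for large $A$, because $2K/m\le2/C$ and $2^{-rL}\ge1/D$. Also
$$rL\ge(1-16\epsilon)\,rC\bar K/K\ge(1-17\epsilon)\,k_rT_0/K.$$

Rounds use fresh coins, so for a fixed jamming sequence their failure probabilities multiply. If $T\ge T_0/\epsilon$, there are at least $(1-\epsilon)T/T_0$ complete rounds. This gives $P_{k_j}(T)\le2^{-(1-18\epsilon)k_rT/K}$. The choice $C_0=2rC/\epsilon$ meets the requirements on both $T$ and $n$. ∎

### B. A Matching Lower Bound

*Theorem 6:* If $k_j\ge k_s$, then for every $n$, every $T$ and every scheme,
$$P_{k_j}(T)\ge2^{-k_rT/\lfloor k_j/k_s\rfloor}.$$

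*Proof:* Let $h=\lfloor k_j/k_s\rfloor$, and let $\nu$ be the law of the sender's sequence of channel sets. The jammer draws $h$ independent sequences from $\nu$ and jams every channel they use. She is oblivious and has strength at most $k_j$.

Fix the receiver's coins. Let $o$ be his sequence of observations in the empty run. It has at most $2^{k_rT}$ possible values; let $p_o$ be their probabilities. The value $o$ determines which (timeslot, channel) pairs were found silent. Let $\mathcal A_o$ be the set of sender sequences that avoid all of them.

Whenever $o$ occurs, all $h$ sequences drawn by the jammer lie in $\mathcal A_o$. Hence $p_o\le\nu(\mathcal A_o)^h$. The real sender is an independent draw from $\nu$, so the deadline is missed with probability
$$\sum_op_o\,\nu(\mathcal A_o)\ge\sum_op_o^{1+1/h}\ge2^{-k_rT/h},$$
by convexity. Average over the receiver's coins. ∎

### C. With Erasure Codes

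As in [1], let the message be erasure coded, so that it is delivered once $l$ distinct coded packets arrive. Packets may carry a header. Let $T^*(l,\delta)$ be the least deadline that some scheme, knowing $k_j$, meets with probability at least $1-\delta$ against every oblivious jammer. Put $k_0=\min\{k_s,k_r\}$.

*Theorem 7:* Fix $\epsilon>0$. If $k_j/(k_sk_r)$, $n/k_j$ and $1/\delta$ exceed a constant depending only on $\epsilon$, then for every $l\ge1$,
$$1-\epsilon\le\frac{T^*(l,\delta)}{\dfrac l{k_0}+\dfrac{k_j}{k_sk_r}\log_2\dfrac1\delta}\le1+\epsilon.$$
Headers of $O(\epsilon^{-2}\log n\log(1/\delta))$ bits suffice for the upper bound.

*Proof:* At most $k_0$ packets arrive per timeslot, so the first must arrive by timeslot $T-\lceil l/k_0\rceil+1$. Theorem 6 gives
$$T^*(l,\delta)\ge\lceil l/k_0\rceil-1+\frac{\lfloor k_j/k_s\rfloor}{k_r}\log_2\frac1\delta,$$
which implies the lower bound.

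For the upper bound, take $\epsilon$ small and let $h=\lceil\epsilon^{-2}\ln(2/\delta)\rceil$. The sender draws $h$ independent uniform offsets in $\mathbb Z_n$ and lists them in every header. The nodes first run the scheme of Theorem 2, with $\Lambda=1$, for $\lceil K\log_2(2/\delta)/((1-\epsilon)k_r)\rceil$ timeslots. This phase fails with probability at most $\delta/2$.

They then spend $\lceil l/((1-2\epsilon)hk_0)\rceil$ timeslots on each offset, sending distinct coded packets on the $k_0$ consecutive channels that start there. The jammed fractions of the $h$ periods are independent, lie in $[0,1]$, and have means at most $k_j/n\le\epsilon$. By Hoeffding's inequality, their average exceeds $2\epsilon$ with probability at most $\delta/2$. Otherwise at least $l$ packets arrive.

The second phase lasts at most $l/((1-2\epsilon)k_0)+h$ timeslots. When $K/k_r$ is large, $h\le\epsilon(K/k_r)\log_2(1/\delta)$. Rescaling $\epsilon$ finishes the proof. ∎

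**Discussion.** The schedule of [1] uses at least about $4k_jl/(k_sk_r)$ timeslots. The saving in the term proportional to $l$ comes from the known device of disclosing hops, and it relies on the jammer not reading packets. The new part of Theorem 7 is its second term, the cost of finding the sender without a secret.

## VI. COMPARISON WITH OTHER RECEIVERS AND JAMMERS

In this section $k_s=k_r=1$, and we write $k$ for $k_j$. Both proofs use one jamming rule. Given distributions $x,y$ on the channels, put
$$w_i=\sqrt{x_iy_i},\qquad z_i=\min\{1,kw_i\}.\tag{7}$$
By the Cauchy–Schwarz inequality $\sum_iw_i\le1$, so $\sum_iz_i\le k$. Hence there is a random set of at most $k$ channels that contains each channel $i$ with probability $z_i$.

### A. Receivers That Use Only Gains

Call a receiver *gain-only* if he treats jammed and silent channels alike. This includes the algorithm of [1] and every other bandit algorithm run on its gains.

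*Theorem 8:* Every scheme with a gain-only receiver satisfies
$$P_k(T)\ge e^{-T/(ek)}\ \text{ for all }k\ge1,\qquad\text{and}\qquad\prod_{k=1}^{n-1}P_k(T)\ge e^{-T}.$$
If $k$ is known and $n\ge\lceil ek\rceil$, some such scheme has $P_k(T)\le e^{-\lfloor T/\lceil ek\rceil\rfloor}$.

*Proof:* The empty run now depends only on the receiver's coins. Let $x_t$ be the law of the sender's channel in timeslot $t$, and $y_t$ that of the receiver's channel in the empty run. The jammer applies (7) independently in each timeslot. Given the coins of both nodes, the miss probability is the product of $z_{t,i}$ over their meetings $(t,i)$. Jensen's inequality gives
$$\ln\frac1{P_k(T)}\le\sum_{t\le T}\ \sum_{i:\,w_{t,i}>0}w_{t,i}^2\,\ln^+\frac1{kw_{t,i}},$$
where $\ln^+=\max\{\ln,0\}$. The first bound follows from $w\ln(1/(kw))\le1/(ek)$. The numbers $w_{t,i}$ do not depend on $k$, so the second follows from
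$$\sum_{k\ge1}\ln^+\frac1{kw}\le\int_0^{1/w}\ln\frac1{\xi w}\,d\xi=\frac1w.$$

For the upper bound, use $M=\lceil ek\rceil$ channels and independent rounds of $M$ timeslots. In each round the sender stays on a uniform channel, and the receiver sweeps cyclically from a uniform start. They meet once, at a (timeslot, channel) pair that is uniform among $M^2$. It is jammed with probability at most $k/M\le1/e$. ∎

Suppose a gain-only scheme has $P_k(T)\le2^{-cT/k}$ for all $k\in[\bar k_j/\Lambda,\bar k_j]$, where $\Lambda>1$. The product bound forces
$$c\le\frac{1+o(1)}{\ln2\,\ln\Lambda}\qquad(\bar k_j\to\infty).$$
In its regime, Theorem 2 attains $c=1-\epsilon$ for every fixed $\Lambda$. So no constant bounds the advantage of learning from silence.

### B. Adaptive Jammers

*Theorem 9:* Let $n\ge2k$. The least miss probability that a scheme can guarantee against adaptive jammers of strength $k$ is exactly $(1-1/(4k))^T$. Independent uniform hopping on $2k$ channels attains it.

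*Proof:* Under uniform hopping on $2k$ channels, each timeslot succeeds with conditional probability at least $k/(2k)^2=1/(4k)$.

For the converse, condition on the sender's past channels, on the past jamming sets, and on no packet having arrived. This event is an intersection of three events, each depending on the coins of only one party. So the three parties' coins remain independent. Let $x,y$ be the conditional laws of the two nodes' next channels. The jammer can compute them and apply (7). The conditional probability of success is then
$$\sum_iw_i^2\max\{1-kw_i,0\}\le\sum_i\frac{w_i}{4k}\le\frac1{4k}.$$
Multiplying over the $T$ timeslots proves the claim. ∎

**TABLE II. Optimal number of timeslots per halving of the miss probability** (single radios, large known $k$, wide band, long deadline)

| Jammer | Receiver | Timeslots | Optimal scheme |
|---|---|---|---|
| adaptive | any | $4k\ln2\approx2.77k$ | plain UFH |
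| oblivious | gain-only | $ek\ln2\approx1.88k$ | stay and sweep |
| oblivious | any | $k$ | Algorithm 1 |

## VII. CONCLUSION

We determined the optimal deadline exponent of keyless, feedback-free frequency hopping against strong oblivious jammers in a wide band. Each bit of reliability costs asymptotically $k_j/(k_sk_r)$ timeslots. A jammer forces this cost by imitating independent copies of the sender. A receiver achieves it by group testing, and neither node needs to know $k_j$ better than within a fixed factor.

The construction identifies a limit and is not a practical protocol, so we report no simulations. Three questions remain open: the optimal exponent when $n/k_j$ is bounded, whether $\Lambda$ can grow as fast as a power of $\bar k_j$, and whether a scheme of moderate size can approach the limit.
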